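# The Minimax Decision Risk of Conformalized Robust Optimization with Model Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contextual robust optimization protects a decision against every label in a prediction set, so the quality of the decision depends on the model that generates the set. Bao et al. (2025) select among $M$ models using $n$ labeled points. They bound the excess decision risk by $(B+L/\mu)\sqrt{\log(nM)/n}$, where $B$ bounds the loss, $L$ is its Lipschitz constant in the threshold, and $\mu$ is a lower bound on the score density. We show that this bound is not optimal and determine the optimal one. With $\tau=L\sqrt\alpha/(\mu B)$, the minimax excess risk at robustness level $1-\alpha$ has order
$$
B\sqrt{\frac{\log M+\min(\tau^2,1/\alpha)\log(eM)+\log(1+\tau^2)}{n}} .
$$
For fixed $\alpha$, the dependence on $L/\mu$ thus falls from linear to the square root of a logarithm. The rate is attained by R-CROMS, an algorithm that randomizes between two thresholds of one model. It has distribution-free $1-\alpha$ coverage, does not search the label space, and needs no gap between the risks of the models. The lower bound applies to every robust procedure. For classification, we obtain a nearly parametric rate with no assumption on the distribution.

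*Keywords:* Conformal prediction; Contextual robust optimization; Minimax rate; Model selection; Randomized calibration

## 1 Introduction

A planner who allocates capital or prescribes a treatment must act before the outcome is known, and often needs a reliable bound on the resulting loss. Let $X\in\mathcal X$ be a covariate, $Y\in\mathcal Y$ a label, and $\phi(y,z)$ the loss of a decision $z\in\mathcal Z$. Given a prediction set $\mathcal U(X)$, contextual robust optimization (CRO; Chenreddy et al., 2022) takes the decision
$$
z(X)=\arg\min_{z\in\mathcal Z}\ \sup_{c\in\mathcal U(X)}\phi(c,z). \tag{1}
$$
The optimal value bounds the realized loss whenever $Y\in\mathcal U(X)$. Conformal prediction (Vovk et al., 2005) gives this event probability at least $1-\alpha$ for any pre-trained model.

Equally valid models can lead to very different losses. Bao et al. (2025) therefore introduced conformalized robust optimization with model selection (CROMS), which competes with the best candidate at its population threshold. Their E-CROMS algorithm has the excess risk bound quoted in the abstract, but may undercover. Their F-CROMS and J-CROMS algorithms have coverage $1-\alpha$ and $1-2\alpha$, and their risk bounds require the best model to be separated from the others.

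All of these bounds are linear in $L/\mu$. This ratio is large when the threshold lies in a thin tail or when the decision reacts sharply to it. The factor looks unavoidable, because the threshold is estimated with error of order $1/(\mu\sqrt n)$ and the error is then multiplied by $L$. However, a procedure need not estimate the threshold accurately. It can pick a nearby threshold with small observed loss, and repair the missing coverage by occasionally using a larger set.

### 1.1 Our contributions

1. We propose R-CROMS, which has finite-sample $1-\alpha$ coverage and attains the rate in the abstract (Theorems 2.1 and 2.2). It needs no risk gap, and it benefits automatically when there is one. Its bound improves the excess risk bounds in Theorems 2.2, 3.2 and 3.6 of Bao et al. (2025) under a weaker smoothness condition. Theorem 2.3 treats infinite model classes.
2. We prove a lower bound that matches in $n,M,\alpha,B,L$ and $\mu$, up to a universal constant (Theorem 3.1). It allows arbitrary randomized prediction sets.
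3. For classification and for portfolio problems with box scores, we remove the density and Lipschitz conditions entirely (Theorem 2.4).
4. We show that a new algorithm is needed. The three CROMS algorithms do incur a cost linear in $L/\mu$, and F-CROMS can be inconsistent without a gap (Proposition 3.1).

### 1.2 Connections to existing works

The closest work is Bao et al. (2025), whose problem and benchmark we adopt. Their Appendix C also analyzes the sample-splitting method of Yeh et al. (2024). That method has $1-\alpha$ coverage and needs no gap, but its bound is again $(B+L/\mu)\sqrt{\log(nM)/n}$. Chen et al. (2026) learn polyhedral sets and recalibrate them, and their bound on the worst-case loss is linear in the same kind of ratio. Wu et al. (2026) tune over models and thresholds and then discard the tuned threshold. Their oracle inequality concerns the tuning stage. Kiyani et al. (2025), Wang and Dobriban (2026) and Hu et al. (2026) design sets for other decision criteria or constraints. Selection for set size is studied by Yang and Kuchibhotla (2025), Liang et al. (2024) and Hegazy et al. (2025).

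Several of our ingredients are known. Mixing two thresholds underlies randomized tests and the ROC convex hull (Provost and Fawcett, 2001), and our last step is conformal calibration with random tie-breaking (Vovk et al., 2005). Min et al. (2026) mix a conformal set with the empty set to reduce its average length. Rigollet and Tong (2011) use convexity to convert a small change in a constraint into a small change in the objective. Penalizing a sequence of finite grids is standard (Barron et al., 1999). Aldirawi et al. (2026) prove a $\sqrt{\log M/n}$ lower bound for the violation of a non-monotone risk constraint, whereas we bound the objective when the constraint holds. To our knowledge, the logarithmic dependence on $L/\mu$ and the matching lower bound are new.

Section 2 presents the algorithm and its guarantees. Section 3 gives the lower bounds, and Section 4 discusses limitations. All proofs are in the supplementary material.

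## 2 CROMS with Randomized Calibration

### 2.1 Warm-up: robustness and the oracle decision risk

The data $\{(X_i,Y_i)\}_{i=1}^{n+1}$ are i.i.d. from $P$, with $n\ge3$, and $Y_{n+1}$ is unobserved. We are given real-valued scores $\{S_\lambda:\lambda\in\Lambda\}$. For $q\in(-\infty,\infty]$, let $\mathcal U_\lambda(x;q)=\{y:S_\lambda(x,y)\le q\}$, and let $z_\lambda(x;q)$ be the corresponding solution of (1). Ties and empty sets are handled by a fixed rule. We assume throughout that minima are attained and that suprema are measurable.

The miscoverage and the decision risk of a threshold are
$$
m_\lambda(q)=\mathbb P\{S_\lambda(X,Y)>q\},\qquad R_\lambda(q)=\mathbb E\,\phi(Y,z_\lambda(X;q)).
$$
The oracle threshold is $q_\lambda^o=\inf\{q:m_\lambda(q)\le\alpha\}$. Put $v_\lambda=R_\lambda(q_\lambda^o)$ and $v^*=\min_\lambda v_\lambda=v_{\lambda^*}$.

**Definition 1.** A data-dependent, possibly randomized set $\widehat{\mathcal U}$ with CRO decision $\hat z$ is *$(1-\alpha)$-robust* if
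$$
\mathbb P\Big\{\phi(Y_{n+1},\hat z(X_{n+1}))\le\sup_{c\in\widehat{\mathcal U}(X_{n+1})}\phi(c,\hat z(X_{n+1}))\Big\}\ge1-\alpha .
$$
Its *excess decision risk* is $\mathrm{Exc}=\mathbb E\,\phi(Y_{n+1},\hat z(X_{n+1}))-v^*$.

Coverage at level $1-\alpha$ implies robustness at that level.

### 2.2 R-CROMS: joint selection of the model and the threshold

Divide the labeled data into three folds of size $N=\lfloor n/3\rfloor$, and put $s=\sqrt{\alpha/N}$. The algorithm takes a loss bound $B$, an integer resolution $H\ge1$, and a window $w>0$ satisfying
$$
3w<\min(\alpha,1-\alpha). \tag{2}
$$

**Algorithm 1 (R-CROMS).**

1. *Propose thresholds on fold 1.* Let $Q_\lambda(u)$ be the smallest $q$ that is exceeded by at most a fraction $u$ of the scores of model $\lambda$. For $j\ge1$, set $w_j=\min(s\sqrt j,2w)$. Let $\mathcal Q_{\lambda,j}$ consist of $\min(2^j,H)+1$ equally spaced points of $[Q_\lambda(\alpha+w_j),Q_\lambda(\alpha-w_j)]$, including both endpoints. Define the anchor $A_\lambda=Q_\lambda(\alpha-2w)$.

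2. *Select on fold 2.* Let $\hat R_\lambda$ and $\hat m_\lambda$ be the empirical versions of $R_\lambda$ and $m_\lambda$ on this fold. Over $\lambda\in\Lambda$, $j\ge1$ and $q\in\mathcal Q_{\lambda,j}$, let $(\hat\lambda,\hat\jmath,\hat q)$ minimize
$$
\Gamma(\lambda,j,q)=\hat R_\lambda(q)+4B\sqrt{j/N}+\frac{2B}{\alpha}\big(\hat m_\lambda(q)-\alpha\big)_+ .
$$
Choose the backup threshold
$$
\hat A=\begin{cases}A_{\hat\lambda}&\text{if }\ \hat R_{\hat\lambda}(A_{\hat\lambda})\le\hat R_{\hat\lambda}(\hat q)+4B\sqrt{\hat\jmath/N}+2Bw/\alpha,\\ \infty&\text{otherwise.}\end{cases}
$$

3. *Calibrate on fold 3.* Draw independent $\omega_i\sim\mathrm{Unif}(0,1)$. With $S_i=S_{\hat\lambda}(X_i,Y_i)$, define
$$
T_i=\omega_i\mathbf 1\{\hat q<S_i\le\hat A\}+\mathbf 1\{S_i>\hat A\}.
$$
Let $\hat t$ be the $k$-th largest $T_i$ in the fold, where $k=\lfloor\alpha(N+1)\rfloor$. If $k=0$, set $\hat t=1$.

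4. *Decide.* Set $\tilde q=\hat q$ if $\omega_{n+1}>\hat t$, set $\tilde q=\hat A$ if $\omega_{n+1}\le\hat t<1$, and set $\tilde q=\infty$ if $\hat t=1$. Output $\widehat{\mathcal U}(X_{n+1})=\mathcal U_{\hat\lambda}(X_{n+1};\tilde q)$ and its CRO decision.

The last term of $\Gamma$ is the price of repairing coverage. A deficit $\delta$ is removed by reporting all of $\mathcal Y$ with probability at most $\delta/\alpha$, which costs at most $2B\delta/\alpha$ whatever $L/\mu$ is. The test defining $\hat A$ checks whether the anchor offers a cheaper repair. The grid must contain a point close to $q^o_{\lambda^*}$, but we pay only for the logarithm of its size.

The output is a sublevel set of one score, so boxes and ellipsoids keep their shape whenever $\tilde q<\infty$. Levels above $\lceil\max(4w^2/s^2,\log_2H)\rceil$ repeat an earlier grid and can be ignored. For $M$ models and the window of Theorem 2.2, selection requires $O(nMH\log(nM))$ CRO solutions. Each test point requires one more.

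### 2.3 Theoretical results of R-CROMS

**Theorem 2.1.** *For every $P$ and every model class, R-CROMS satisfies $\mathbb P\{Y_{n+1}\in\widehat{\mathcal U}(X_{n+1})\}\ge1-\alpha$. In particular, it is $(1-\alpha)$-robust.*

The risk bounds use the following conditions, for every $\lambda\in\Lambda$.

**Assumption 1.** The score $S_\lambda(X,Y)$ has a density of at least $\mu>0$ on an interval $J_\lambda=[q_\lambda^-,q_\lambda^+]$ with $m_\lambda(q_\lambda^\mp)=\alpha\pm3w$.

**Assumption 2.** Almost surely, $\sup_z|\phi(Y,z)|\le B$.

**Assumption 3.** For $q\in J_\lambda$, we have $|R_\lambda(q)-R_\lambda(q_\lambda^o)|\le L|q-q_\lambda^o|$.

The first two are the density and boundedness conditions of Bao et al. (2025). Their third condition is pointwise:
$$
\sup_{x,y}\big|\phi(y,z_\lambda(x;q))-\phi(y,z_\lambda(x;q_\lambda^o))\big|\le L|q-q_\lambda^o|. \tag{3}
$$
Assumption 3 is strictly weaker. For a finite loss matrix, (3) forces the loss to be constant near $q_\lambda^o$ for every $x$. Assumption 3 holds there as soon as each $S_\lambda(X,y)$ has a bounded density.

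Below, $C$ and $c$ denote positive universal constants. Define
$$
\kappa=\frac L\mu,\qquad\tau=\frac{\kappa\sqrt\alpha}{B},\qquad
\rho(M,\tau)^2=\log M+\min\Big(\tau^2,\frac1\alpha\Big)\log(eM)+\log(1+\tau^2).
$$

**Theorem 2.2.** *Let $|\Lambda|=M$, $\ell=\log(nM)$, $w=4s\sqrt\ell$ and $H\ge\tau$. Suppose that (2) and Assumptions 1–3 hold. Let $M_0\le M$ be the size of*
$$
\Lambda_0=\big\{\lambda:\ v_\lambda-v^*\le40B(1+\tau)\sqrt{\ell/N}\big\}.
$$
*Then R-CROMS satisfies*
$$
-C\Big(\kappa w+\frac Bn\Big)\ \le\ \mathrm{Exc}\ \le\ CB\Big(\frac{\rho(M_0,\tau)}{\sqrt n}+\frac1n\Big).
$$

The upper bound is always at most $C(B+\kappa\sqrt\alpha)\sqrt{\log(eM)/n}$. For fixed $\alpha$ and $B$, it vanishes when $\log M+\log(1+\kappa)=o(n)$. The earlier bound vanishes only when $(1+\kappa^2)\log(nM)=o(n)$.

Theorems 3.2 and 3.6 of Bao et al. (2025) assume a risk gap of at least a large multiple of $(B+\kappa)\sqrt{\ell/n}$. In that case $M_0=1$, and our bound is at most $C(\kappa\sqrt{\alpha/n}+B/n)$. The algorithm does not need to know whether the gap exists.

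**Remark 2.1.** The bound does not grow with $H$, so $L$ and $\mu$ need not be known. The choice $H=\lceil\sqrt n\rceil$ covers $\kappa\le B\sqrt n$, the range in which the earlier bounds are informative. At greater computational cost, $H=2^n$ always suffices, because the conclusion is trivial for $\tau>2^n$.

We next allow an infinite class. Write $\mathfrak R_N(\mathcal H)=\mathbb E\sup_{h\in\mathcal H}|N^{-1}\sum_{i\le N}\epsilon_ih(X_i,Y_i)|$ for the Rademacher complexity. Put $\mathcal F=\{\mathbf 1\{S_\lambda>q\}:\lambda\in\Lambda,q\in\mathbb R\}$ and
$$
\mathfrak r=\sup_{(q_\lambda)\in\prod_\lambda J_\lambda}\mathfrak R_N\big(\{\phi(y,z_\lambda(x;q_\lambda)):\lambda\in\Lambda\}\big).
$$

**Theorem 2.3.** *Let $w=2\mathfrak R_N(\mathcal F)+4\sqrt{(\log n)/N}$ and $H\ge\tau$. Under (2) and Assumptions 1–3,*
$$
\mathrm{Exc}\le C\Big\{\mathfrak r+\min\Big(\kappa,\frac B\alpha\Big)\big(\mathfrak R_N(\mathcal F)+s\big)+B\sqrt{\frac{\log(e+\tau^2)}n}\Big\}.
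$$

Let $\mathcal G$ be the loss class at the oracle thresholds. Under (3), $\mathfrak r\le\mathfrak R_N(\mathcal G)+3\kappa w$. Theorem 2.3 therefore implies the upper bound $C\{(B+\kappa)\sqrt{(\log n)/n}+\kappa\mathfrak R_n(\mathcal F)+\mathfrak R_n(\mathcal G)\}$ of Bao et al. (2025, Theorem 2.2), with no loss of coverage. Also, $\mathfrak r$ is at most the complexity of the loss class indexed by all pairs $(\lambda,q)$. When that complexity is small, no term linear in $\kappa$ remains.

The same approach handles risks that are not Lipschitz.

**Theorem 2.4.** *Let $|\Lambda|=M$ and $w=4s\sqrt{\log(nM)}$. Suppose that (2) and Assumption 2 hold.*

*(a) Suppose each map $q\mapsto z_\lambda(x;q)$ is a right-continuous step function with at most $K$ jumps, where $K\ge1$. Call these jump locations and the score $S_\lambda(x,y)$ the marks of $(x,y)$. Run R-CROMS with the single level $j=\lceil\log_2(N(K+1))\rceil$, taking as $\mathcal Q_{\lambda,j}$ the fold-1 marks in $[Q_\lambda(\alpha+2w),A_\lambda]$. Then, with no further assumption on $P$,*
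$$
\mathrm{Exc}\le CB\sqrt{\frac{\alpha^{-1}\log(eM)+\log(nK)}n}.
$$

*(b) Suppose Assumption 1 holds and $|R_{\lambda^*}(q)-v^*|\le L|q-q_{\lambda^*}^o|^\gamma$ on $J_{\lambda^*}$ for some $\gamma>0$. If $H\ge\mu^{-1}(L\sqrt n/B)^{1/\gamma}$, then Algorithm 1 satisfies the same bound with $H$ in place of $K$.*

Part (a) covers classification with $K$ labels. It also covers portfolios of $K$ assets with box scores and bounded returns. There the decision maximizes one of $K$ affine functions of $q$, and ties can be broken right-continuously. In part (b), the rate is $\sqrt{(\log n)/n}$ for every fixed $\gamma$, whereas inserting the quantile error into the Hölder bound gives $n^{-\gamma/2}$.

## 3 Minimax Optimality under Finite-Sample Robustness

### 3.1 A lower bound for all robust procedures

For a given loss and $M$ given scores, let $\mathcal P$ be the set of distributions that satisfy Assumptions 1–3 with the window of Theorem 2.2. A procedure may know the loss, the scores and all parameters. Its sets need not come from the candidate models.

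**Theorem 3.1.** *There is a universal $C_0$ with the following property. Let $\alpha\le1/4$, $M\ge1$, $B,\mu>0$, $L\ge0$ and $\alpha n\ge C_0\log(nM)$. There exist a loss with $|\phi|\le B$ and $M$ scores such that every procedure that is $(1-\alpha)$-robust on $\mathcal P$ satisfies*
$$
\sup_{P\in\mathcal P}\mathrm{Exc}\ \ge\ cB\min\Big\{1,\frac{\rho(M,\tau)}{\sqrt n}\Big\}.
$$
*If $\tau\le(eM)^{1/\alpha}$ or $\tau\ge n$, the statement remains true when $\mathcal P$ is restricted by the pointwise condition (3) on each $J_\lambda$.*

Since $\mathrm{Exc}\le2B$ always holds, Theorems 2.1, 2.2 and 3.1 determine the minimax rate whenever $M\ge2$ or $\tau\ge n^{-1/2}$. In the remaining case they determine it up to an additive $O(B/n)$. The rate is the same whether coverage or only robustness is required.

Each term of $\rho^2$ has its own cause. The first comes from comparing the losses of the models. The second comes from meeting the constraint, and it stops growing at $\kappa=B/\alpha$. The third comes from locating a good threshold among those that the scores cannot distinguish from the oracle threshold.

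### 3.2 Comparisons among CROMS methods

The next result shows that the improvement cannot be obtained by a sharper analysis of the earlier algorithms.

**Proposition 3.1.** *(a) Under the conditions of Theorem 3.1 with $M=1$, there is an instance satisfying Assumptions 1 and 2 and (3) on which E-CROMS, F-CROMS and J-CROMS all have $\mathrm{Exc}\ge cB\min(1,\tau/\sqrt n)$.*

*(b) There is a fixed instance with $M=2$, $B=\mu=1$ and $L=0$ in (3) on which F-CROMS has $\mathrm{Exc}=1/2$ for every $n\ge1/\alpha$.*

For example, take $\tau=\sqrt n$ with $\alpha$ fixed. The three algorithms in (a) then have excess risk of order $B$, while R-CROMS has excess risk $O(B\sqrt{(\log n)/n})$. The table summarizes the guarantees for a finite class, omitting terms of order $B/n$.

| Method | Distribution-free coverage | Excess risk bound | Gap assumed |
|---|---|---|---|
| E-CROMS | $1-\alpha-O(\sqrt{\log(eM)/n})$ | $(B+\kappa)\sqrt{\log(nM)/n}$ | no |
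| F-CROMS | $1-\alpha$ | $\kappa\sqrt{(\log n)/n}$ | yes |
| J-CROMS | $1-2\alpha$ | $\kappa\sqrt{\log(nM)/n}$ | yes |
| Sample splitting | $1-\alpha$ | $(B+\kappa)\sqrt{\log(nM)/n}$ | no |
| R-CROMS | $1-\alpha$ | $B\rho(M_0,\tau)/\sqrt n$ | no |

## 4 Discussion and Future Work

Selecting the threshold together with the model, and then calibrating a mixing probability, gives the optimal excess decision risk. Three questions remain.

(1) *Constants.* R-CROMS splits the data. By Theorem 3.1 this costs at most a constant factor in the worst case. Our constants, including the sample size required by (2), are conservative, and we have not studied the method numerically.

(2) *Conditional guarantees.* Coverage is averaged over the data and the randomization. With probability at least $1-4/n$, the output contains a fixed set with coverage at least $1-\alpha-3w$ (Lemma A.2). We have not treated the individualized selection problem of Bao et al. (2025).

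(3) *The pointwise class.* Under (3) with $(eM)^{1/\alpha}<\tau<n$, our upper bound holds and the first two terms of $\rho^2$ remain necessary. We do not claim that the third is necessary in this range.

# Supplementary Material

We rescale the loss so that $B=1$. Then $\kappa s=\tau/\sqrt N$. Put $\bar\kappa=\min(\kappa,1/\alpha)$, so that $\bar\kappa s=\min(\tau,\alpha^{-1/2})/\sqrt N$.

## A Proofs for theoretical results of R-CROMS

### A.1 Main lemmas

Both choices of window satisfy $w\ge4s\sqrt{\log n}\ge4s$. Together with (2), this gives $\alpha N>144\log n$ and $wN>48$.

By the randomized probability integral transform, for each $\lambda$ there are i.i.d. uniform variables $V_{\lambda,i}$ such that, almost surely,
$$
\mathbf 1\{S_\lambda(X_i,Y_i)>q\}=\mathbf 1\{V_{\lambda,i}<m_\lambda(q)\}\quad\text{for all }q.
$$
Let $G_\lambda^{(f)}(u)$ be the fraction of fold $f$ with $V_{\lambda,i}<u$. The empirical miscoverage of $q$ on that fold is $G^{(f)}_\lambda(m_\lambda(q))$. Define
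$$
\eta_\lambda=\max_{f=1,2}\ \sup_{|u-\alpha|\le3w}|G_\lambda^{(f)}(u)-u|,\qquad\mathcal E=\Big\{\sup_\lambda\eta_\lambda<w\Big\}.
$$
Let $\zeta_\lambda$ be the smallest number such that
$$
|\hat R_\lambda(A_\lambda)-R_\lambda(A_\lambda)|\le\zeta_\lambda,\qquad
|\hat R_\lambda(q)-R_\lambda(q)|\le\zeta_\lambda+2\sqrt{j/N}\quad(j\ge1,\ q\in\mathcal Q_{\lambda,j}).
$$

An omitted model index means $\hat\lambda$, and the index $*$ means $\lambda^*$. Write
$$
\hat\Gamma=\Gamma(\hat\lambda,\hat\jmath,\hat q),\qquad\bar R=\hat R(\hat q)+4\sqrt{\hat\jmath/N},\qquad\delta=(m(\hat q)-\alpha)_+ .
$$
Let $\hat r$ be the decision risk of R-CROMS conditional on the first two folds, so that $\mathrm{Exc}=\mathbb E\hat r-v^*$.

**Lemma A.1.** *For each $\lambda$, $\mathbb P(\eta_\lambda\ge t)\le4e^{-t^2/(10s^2)}$ for $0<t\le\alpha$, and $\mathbb P(\zeta_\lambda>t)\le4e^{-Nt^2/2}$ for $t>0$.*

**Lemma A.2.** *On $\mathcal E$, the following hold for each $\lambda$.*

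*(a) We have $m_\lambda(A_\lambda)<\alpha-w$. Every grid point $q$ satisfies $m_\lambda(q)<\alpha+3w$ and $|(\hat m_\lambda(q)-\alpha)_+-(m_\lambda(q)-\alpha)_+|\le\eta_\lambda$.*

*(b) Under Assumption 1, if $|u-\alpha|\le2w$, then $Q_\lambda(u)\in J_\lambda$ and $|m_\lambda(Q_\lambda(u))-u|\le\eta_\lambda$.*

**Lemma A.3.** *Let $p$ be the probability of $\{\omega_{n+1}\le\hat t\}$ given the first two folds. On $\mathcal E$,*
$$
|\hat r-(1-p)R(\hat q)-pR(\hat A)|\le4/n.
$$
*Moreover, $p\le(\delta+2s)/w$ if $\hat A=A$, and $p\le(\delta+2s)/\alpha$ if $\hat A=\infty$.*

**Lemma A.4.** *On $\mathcal E$, we have $\hat r\le\hat\Gamma+\zeta+\frac2\alpha(\eta+2s)+\frac4n$.*

Apart from Lemma A.2(b), these lemmas do not use Assumptions 1 and 3. They hold for any grids that are determined by fold 1, lie in $[Q_\lambda(\alpha+2w),A_\lambda]$, and have at most $2^j+1$ points at level $j$.

Integrating the union bound from Lemma A.1 gives, for each fixed finite $\Lambda'\subseteq\Lambda$,
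$$
\mathbb E\Big[\mathbf 1_{\mathcal E}\max_{\lambda\in\Lambda'}\eta_\lambda\Big]\le Cs\sqrt{\log(e|\Lambda'|)},\qquad
\mathbb E\max_{\lambda\in\Lambda'}\zeta_\lambda\le C\sqrt{\frac{\log(e|\Lambda'|)}N}. \tag{A.1}
$$

### A.2 Proof of Theorem 2.1

Condition on the first two folds, and define $T_{n+1}$ by the formula in step 3. Checking the three cases of step 4 shows that $Y_{n+1}\in\widehat{\mathcal U}(X_{n+1})$ exactly when $T_{n+1}\le\hat t$. This always holds if $k=0$.

Otherwise, $T_{n+1}>\hat t$ implies that fewer than $k$ of the other $N$ values are at least $T_{n+1}$. At most $k$ of any $N+1$ numbers have this property. By exchangeability, the miscoverage is at most $k/(N+1)\le\alpha$. ∎

### A.3 Proof of Theorem 2.2

Steps 1 and 2 take place on $\mathcal E$ and do not use the finiteness of $\Lambda$. By Lemma A.2(b), every grid point and anchor of model $\lambda$ lies in $J_\lambda$. On that interval, Assumptions 1 and 3 give
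$$
|R_\lambda(q)-v_\lambda|\le\kappa|m_\lambda(q)-\alpha|\le3\kappa w. \tag{A.2}
$$

**Step 1: the cost of calibration.** We claim that
$$
\hat r\le\hat\Gamma+7\zeta+12\bar\kappa(\eta+2s)+4/n. \tag{A.3}
$$
If $\kappa>1/(6\alpha)$, then $2/\alpha\le12\bar\kappa$, and Lemma A.4 gives the claim. Suppose now that $\kappa\le1/(6\alpha)$.

If $\hat A=A$, then (A.2) and Lemma A.3 give $\hat r\le R(\hat q)+6\kappa(\delta+2s)+4/n$. Here $R(\hat q)\le\bar R+\zeta$ and $\delta\le(\hat m(\hat q)-\alpha)_++\eta$. Since $6\kappa\le2/\alpha$, (A.3) follows.

If $\hat A=\infty$, then the test in step 2 failed, so
$$
2w/\alpha<\hat R(A)-\bar R\le2\zeta+6\kappa w\le2\zeta+w/\alpha .
$$
Thus
$$
\kappa\le1/(6\alpha)\ \text{ and }\ \hat A=\infty\quad\Longrightarrow\quad\zeta>w/(2\alpha). \tag{A.4}
$$
Since $\eta+2s\le3w/2$, we get $\frac2\alpha(\eta+2s)\le6\zeta$. Lemma A.4 again gives (A.3).

**Step 2: a good candidate.** Put $\xi=1+\eta_*/s$ and $j_0=\lceil4\xi^2\rceil$. Then $w_j>2\eta_*$ for all $j\ge j_0$. We claim that
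$$
\hat\Gamma\le v^*+\zeta_*+C\xi\big(\bar\kappa s+N^{-1/2}\big)+C\sqrt{\log(1+\tau^2)/N}. \tag{A.5}
$$

If $\kappa\le1/(6\alpha)$, take $j=j_0$ and $q=Q_*(\alpha-w_j)$. Lemma A.2(b) gives $\hat m_*(q)\le\alpha-w_j+2\eta_*\le\alpha$ and $|m_*(q)-\alpha|\le2s\sqrt j$. By (A.2),
$$
\Gamma(\lambda^*,j,q)\le v^*+2\kappa s\sqrt j+\zeta_*+6\sqrt{j/N}.
$$
This proves (A.5), because $\sqrt{j_0}\le3\xi$.

If $\kappa>1/(6\alpha)$, take $j=\max(j_0,\lceil\log_2\tau\rceil)$. By Lemma A.2(b), the interval defining $\mathcal Q_{*,j}$ contains $q_*^o$ and has length at most $2(w_j+\eta_*)/\mu\le3s\sqrt j/\mu$. It is divided into $\min(2^j,H)\ge\tau$ equal parts. The first grid point $q\ge q_*^o$ therefore satisfies
$$
m_*(q)\le\alpha,\qquad R_*(q)\le v^*+3\kappa s\sqrt j/\tau=v^*+3\sqrt{j/N}.
$$
By Lemma A.2(a), $\Gamma(\lambda^*,j,q)\le v^*+\zeta_*+9\sqrt{j/N}+2\eta_*/\alpha$. Since $2\eta_*/\alpha\le12\bar\kappa s\xi$, (A.5) follows.

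**Step 3: localization.** Let $\mathcal E'=\mathcal E\cap\{\max_\lambda\zeta_\lambda\le2\sqrt{\ell/N}\}$. Lemma A.1 gives $\mathbb P(\mathcal E^c)\le4Me^{-1.6\ell}\le4/n$ and $\mathbb P(\mathcal E'^c)\le8/n$.

The anchor $A_*$ is a grid point at level $\lceil64\ell\rceil\le65\ell$, and $\hat m_*(A_*)<\alpha$ on $\mathcal E$. By (A.2),
$$
v_{\hat\lambda}-3\kappa w-\zeta\ \le\ \hat\Gamma\ \le\ v^*+3\kappa w+\zeta_*+4\sqrt{65\ell/N}.
$$
On $\mathcal E'$ this yields $v_{\hat\lambda}-v^*\le(24\tau+37)\sqrt{\ell/N}$, so $\hat\lambda\in\Lambda_0$.

Now combine (A.3) and (A.5). Apply (A.1) to $\Lambda_0$ and to $\{\lambda^*\}$, and use $\hat r-v^*\le2$ outside $\mathcal E'$. The result is
$$
\mathrm{Exc}\le\frac C{\sqrt N}\Big\{\big(1+\min(\tau,\alpha^{-1/2})\big)\sqrt{\log(eM_0)}+\sqrt{\log(1+\tau^2)}\Big\}+\frac Cn .
$$
This is the stated upper bound if $M_0\ge2$ or $\tau\ge1/6$.

**Step 4: the case $M_0=1$ and $\tau<1/6$.** Here $\kappa\le1/(6\alpha)$. On $\mathcal E'$ we have $\hat\lambda=\lambda^*$ and $\zeta\le2\sqrt{\ell/N}\le w/(2\alpha)$. Hence $\hat A=A$ by (A.4).

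Let $D=|m(\hat q)-\alpha|$. Lemma A.2(b) gives $D\le s\sqrt{\hat\jmath}+\eta_*$. Since $\kappa s\le N^{-1/2}$,
$$
\hat\Gamma\ge v^*-\kappa D-\zeta_*+2\sqrt{\hat\jmath/N}\ge v^*-\kappa\eta_*-\zeta_*+\sqrt{\hat\jmath/N}.
$$
Comparison with (A.5) gives $\sqrt{\hat\jmath}\le C(\xi+\sqrt N\zeta_*)$. By (A.1), $\mathbb E[D\mathbf 1_{\mathcal E'}]\le Cs$. Finally, (A.2) and Lemma A.3 give
$$
\hat r\le v^*+\kappa D+3\kappa wp+4/n\le v^*+4\kappa D+6\kappa s+4/n .
$$
Therefore $\mathrm{Exc}\le C\tau/\sqrt N+C/n$. This suffices, because $\rho(1,\tau)\ge\tau$ in this case.

**Step 5: the lower inequality.** Work on $\mathcal E'$. By (A.2), both $R(\hat q)$ and $R(A)$ are at least $v^*-3\kappa w$. If $\hat A=\infty$, then (A.4) forces $\kappa>1/(6\alpha)$, so $p\le(3w+2s)/\alpha\le21\kappa w$. In either case Lemma A.3 gives $\hat r\ge v^*-45\kappa w-4/n$. Taking expectations completes the proof. ∎

### A.4 Proof of Theorem 2.3

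Under Assumption 1, each $u$ with $|u-\alpha|\le3w$ equals $m_\lambda(q)$ for some $q$. Hence $\sup_\lambda\eta_\lambda$ is at most the larger of the uniform deviations over $\mathcal F$ on folds 1 and 2. Symmetrization gives $\mathbb E\sup_\lambda\eta_\lambda\le4\mathfrak R_N(\mathcal F)$. McDiarmid's inequality on each fold gives $\mathbb P(\mathcal E^c)\le2/n$.

Condition on a first fold for which all grids lie in their intervals $J_\lambda$, as they do on $\mathcal E$. Fix a level and a position within its grid, or fix the anchor. This assigns one threshold $q_\lambda\in J_\lambda$ to each model. By symmetrization and McDiarmid's inequality,
$$
\mathbb P\Big\{\sup_\lambda|\hat R_\lambda(q_\lambda)-R_\lambda(q_\lambda)|>2\mathfrak r+t\Big\}\le e^{-Nt^2/2}.
$$
Use $t+2\sqrt{j/N}$ in place of $t$ at level $j$, and note that $\sum_{j\ge1}(2^j+1)e^{-2j}<1$. A union bound shows that $\sup_\lambda\zeta_\lambda>2\mathfrak r+t$ has conditional probability at most $2e^{-Nt^2/2}$. Thus $\mathbb E[\mathbf 1_{\mathcal E}\sup_\lambda\zeta_\lambda]\le2\mathfrak r+C/\sqrt N$.

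Also, $\mathbb E[\xi\mathbf 1_{\mathcal E}]\le C$ by (A.1). Substituting these bounds into (A.3) and (A.5) proves the theorem. ∎

### A.5 Proof of Theorem 2.4

Let $q\in\mathcal Q_{*,j}$ be chosen using fold 1, with $j$ fixed. On $\mathcal E$, Lemma A.2(a) gives
$$
\hat\Gamma\le R_*(q)+\zeta_*+6\sqrt{j/N}+\tfrac2\alpha\{(m_*(q)-\alpha)_++\eta_*\}.
$$
Lemma A.4, (A.1) and $\mathbb P(\mathcal E^c)\le4/n$ then yield
$$
\mathrm{Exc}\le\mathbb E\Big[\mathbf 1_{\mathcal E}\Big\{R_*(q)-v^*+\frac2\alpha(m_*(q)-\alpha)_+\Big\}\Big]+6\sqrt{\frac jN}+C\sqrt{\frac{\log(eM)}{\alpha N}}. \tag{A.6}
$$

(a) On $\mathcal E$, the fold-1 miscoverage of $q_*^o$ is at most $G_*^{(1)}(\alpha)<\alpha+2w$, and $m_*(A_*)<\alpha$. Hence $Q_*(\alpha+2w)\le q_*^o\le A_*$. Let $q$ be the largest fold-1 mark not exceeding $q_*^o$, or $-\infty$ if there is none. Since $Q_*(\alpha+2w)$ is itself a mark, $q$ is a grid point on $\mathcal E$.

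Suppose a fresh observation has a mark in $(q,q_*^o]$. Then its largest mark not exceeding $q_*^o$ is strictly larger than those of all $N$ observations in fold 1. By exchangeability, this has probability at most $1/(N+1)$. Otherwise its decision and its coverage indicator are the same at $q$ and at $q_*^o$. The expectation in (A.6) is therefore at most $(2+2/\alpha)/(N+1)\le4/\sqrt{\alpha N}$. Since $j\le C\log(nK)$, the bound follows.

(b) Take $j=\lceil\max(64\log(nM),\log_2H)\rceil$. On $\mathcal E$, the interval defining this grid contains $q_*^o$ and lies in $J_*$, whose length is at most $1/\mu$. The first grid point $q\ge q_*^o$ thus has $m_*(q)\le\alpha$ and $R_*(q)-v^*\le L(\mu H)^{-\gamma}\le n^{-1/2}$. Apply (A.6). ∎

### A.6 Proofs of main lemmas

**Proof of Lemma A.1.** Let $G$ be the empirical distribution function of $N$ uniform variables. We first show that
$$
\mathbb P\Big\{\sup_{u\le\min(2\alpha,1)}|G(u)-u|\ge t\Big\}\le2e^{-Nt^2/(10\alpha)},\qquad0<t\le\alpha. \tag{A.7}
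$$
For $\alpha>1/4$, this follows from the bound $2e^{-2Nt^2}$ for the supremum over $[0,1]$ (Massart, 1990).

For $\alpha\le1/4$, put $b=2\alpha$. The process $(G(u)-u)/(1-u)$ is a martingale in $u$. Apply Doob's inequality to its exponentials, together with Bernstein's bound on the binomial moment generating function at $u=b$. The probability in (A.7) is then at most
$$
2\exp\Big\{-\frac{Nt^2(1-b)}{2(b+t/3)}\Big\}\le2\exp\Big\{-\frac{3Nt^2}{28\alpha}\Big\}.
$$
This proves (A.7), and the bound on $\eta_\lambda$ follows from a union over the two folds.

Given fold 1, Hoeffding's inequality and a union bound give
$$
\mathbb P(\zeta_\lambda>t)\le2e^{-Nt^2/2}\Big\{1+\sum_{j\ge1}(2^j+1)e^{-2j}\Big\}\le4e^{-Nt^2/2}.\qquad∎
$$

**Proof of Lemma A.2.** Fix $\lambda$ and drop it from the notation. Let $|u-\alpha|\le2w$.

Suppose that $m(Q(u))>u+\eta$, and put $v=\min\{m(Q(u)),u+w\}$. Then $G^{(1)}(m(Q(u)))\ge G^{(1)}(v)\ge v-\eta>u$, which contradicts the definition of $Q(u)$. Hence $m(Q(u))\le u+\eta$. This gives the first two inequalities of (a).

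For the third, if $m(q)\ge\alpha$, then $|\hat m(q)-m(q)|\le\eta$. If $m(q)<\alpha$, then $\hat m(q)\le G^{(2)}(\alpha)\le\alpha+\eta$.

For (b), choose $q\in J$ with $m(q)=u-\eta$. Then $G^{(1)}(m(q))\le u$, so $Q(u)\le q$ and $m(Q(u))\ge u-\eta$. Finally, $m(Q(u))<\alpha+3w$ implies $Q(u)>q^-$. ∎

**Proof of Lemma A.3.** Condition on the first two folds. Put $a=m(\hat q)$ and $a'=m(\hat A)\le a$. By Lemma A.2(a), $a'<\alpha-w$. If $\hat A=\infty$, then $a'=0$.

Each $T_i$ is distributed as $\psi(V)$ with $V$ uniform, where $\psi$ equals $1$ below $a'$, equals $0$ above $a$, and is linear in between. So $\hat t$ is distributed as $\psi(W)$ with $W\sim\mathrm{Beta}(k,N+1-k)$.

For $a'<v<a$, the ratio $(a-v)/(a-a')$ does not decrease when $a$ is replaced by $\alpha+\delta\ge a$. Together with the cases $v\le a'$ and $v\ge a$, this gives
$$
\psi(v)\le\frac{(\alpha+\delta-v)_+}{\alpha-a'}\qquad\text{for all }v.
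$$
The mean of $W$ is within $1/N\le s$ of $\alpha$, and its variance is at most $s^2$. Therefore $p=\mathbb E\psi(W)\le(\delta+2s)/(\alpha-a')$, which gives both bounds on $p$.

If $\hat t=1$, at least $k>\alpha N-1$ of the $N$ uniform variables lie below $\alpha-w$. Their empirical distribution function then deviates by more than $w-1/N\ge47w/48$. By (A.7), this has probability at most $2/n$. Since $\tilde q$ is independent of the test observation,
$$
\hat r=(1-p)R(\hat q)+pR(\hat A)+\mathbb P(\hat t=1)\{R(\infty)-R(\hat A)\}.
$$
The last term is at most $4/n$ in absolute value. ∎

**Proof of Lemma A.4.** We have $R(\hat q)\le\bar R+\zeta$. If $\hat A=A$, the test in step 2 gives $R(\hat A)\le\bar R+\zeta+2w/\alpha$. If $\hat A=\infty$, then $R(\hat A)\le\bar R+\zeta+2$. In both cases, Lemma A.3 yields
$$
\hat r\le\bar R+\zeta+\frac2\alpha(\delta+2s)+\frac4n .
$$
Now use $\delta\le(\hat m(\hat q)-\alpha)_++\eta$. ∎

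## B Proofs of the lower bounds

### B.1 Two decision problems

Dividing all scores by a constant multiplies $L$ and $\mu$ by that constant. It therefore suffices to construct instances with density bound $2\alpha$ and Lipschitz constant at most $2\tau\sqrt\alpha$. We take $C_0$ so large that $3w\le\alpha/4$ and every parameter $\theta$ below satisfies $|\theta|\le1/8$. When a construction has fewer than $M$ models, we repeat one of them.

Let $\Pi_\theta$ be the law that is uniform on $(0,1]$ with probability $2\alpha(1+\theta)$ and uniform on $[-1,0]$ otherwise. Its $(1-\alpha)$-quantile and its divergence from $\Pi_0$ satisfy
$$
q_\theta=\frac12+\frac{\theta}{2(1+\theta)},\qquad\chi^2(\Pi_\theta\|\Pi_0)=\frac{2\alpha\theta^2}{1-2\alpha}\le4\alpha\theta^2 .
$$
For $0\le\theta\le1/8$, a score with law $\Pi_\theta$ satisfies Assumption 1 with $\mu=2\alpha$ and $J\subset[1/4,3/4]$.

For $x\in\{\pm1\}^d$ and $l\in\{\pm1,\dots,\pm d\}$, put $\sigma_l(x)=\mathrm{sign}(l)\,x_{|l|}$. Write $\beta_d=\log(1+d/100)$, and note that $\beta_d\ge\log(1+d)/100$.

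**Lemma B.1.** *Suppose $X$ is uniform on $\{\pm1\}^d$ under $P_0$ and under each $P_l$, and $\chi^2(P_l^n\|P_0^n)\le d/100$. Every data-dependent, possibly randomized function $\hat f$ with values in $[-1,1]$ satisfies*
$$
\Big|\frac1{2d}\sum_l\mathbb E_l\big[\sigma_l(X_{n+1})\hat f(X_{n+1})\big]\Big|\le\frac1{10}.
$$

*Proof.* Let $a_l$ be the average of $\sigma_l\hat f$ over the cube. Then $a_{-l}=-a_l$, and $\sum_{l=1}^da_l^2\le1$ by Bessel's inequality. With $Z_l=dP_l^n/dP_0^n$, the sum in the statement equals $\mathbb E_0\sum_{l=1}^d(Z_l-Z_{-l})a_l$. Since $\mathbb E_0(Z_l-Z_{-l})^2\le4d/100$, the Cauchy–Schwarz inequality bounds its absolute value by $2d/10$. ∎

**Problem I (capacity choice).** Let $\mathcal Y=[-1,1]$, $\mathcal Z=[0,1]$ and $\nu\in\{0,1\}$. For $\tau>0$, put $b=\min(1,\tau\sqrt\alpha)/5$ and
$$
\phi(y,z)=b\big\{z+\nu(z-\tfrac12)_+-5\alpha(1-z)^2+5(y-z)_+\big\}.
$$
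This loss is bounded by $5b\le1$ in absolute value. It is Lipschitz in $z$ with constant $5b\le\tau\sqrt\alpha$. It is nondecreasing in $y$, strictly decreasing in $z$ for $z<y$, and strictly increasing in $z$ for $z>y$.

A nonempty set $\mathcal U$ therefore yields the decision $\hat z=(\sup\mathcal U)_+$, and the robustness event is $\{Y\le\hat z\}$. For an empty set the robustness event fails. So every robust procedure has $\mathbb P(Y>\hat z)\le\alpha$. For $Y\sim\Pi_\theta$ and $z\in[0,1]$,
$$
\mathbb P(Y>z)=2\alpha(1+\theta)(1-z),\qquad
\mathbb E\phi(Y,z)=b\big\{z+\nu(z-\tfrac12)_++5\alpha\theta(1-z)^2\big\}. \tag{B.1}
$$

**Problem II (prescribed decision paths).** Let $g_\lambda(x,\cdot):[0,1]\to[-1,1]$ be given functions with a common Lipschitz constant. Let $\mathcal Z=[-1,1]$. There are two kinds of labels.

- Ordinary labels $(u,t)\in[-1,1]\times\{\pm1\}$ have loss $-tz/2$ and score $u$ under every model.
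- Auxiliary labels $[r,a]\in[0,1]\times[-1,1]$ have loss $\frac12+\frac r4+\gamma_0|z-a|$. Their score under model $\lambda$ is $r$ if $a=g_\lambda(x,r)$, and $2$ otherwise.

Choose $\gamma_0\in(0,1/8]$ so that each $\gamma_0g_\lambda(x,\cdot)$ is $\frac14$-Lipschitz. Then $|\phi|\le1$. For $q\in[0,1]$, the worst-case loss over $\mathcal U_\lambda(x;q)$ is attained at $r=q$ and equals $\frac12+\frac q4+\gamma_0|z-g_\lambda(x,q)|$. Hence $z_\lambda(x;q)=g_\lambda(x,q)$. All distributions below put their mass on ordinary labels.

### B.2 Proof of Theorem 3.1

It suffices to prove a lower bound for each nonzero term of $\rho^2$, and then use the construction for the largest term. If $\rho=0$, take $\phi\equiv0$.

**Step 1: the second term when $M\ge2$.** Use Problem I with $\nu=0$, $d=\lfloor M/2\rfloor$ and scores $S_\lambda(x,y)=y-\sigma_\lambda(x)/4$. Under $P_l$, let $X$ be uniform on the cube and $Y\mid X\sim\Pi_{\varepsilon\sigma_l(X)}$, where $\varepsilon^2=\beta_d/(4\alpha n)$. Let $P_0$ correspond to $\varepsilon=0$. Then $\chi^2(P_l^n\|P_0^n)\le e^{\beta_d}-1=d/100$.

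For $q\in[1/4,3/4]$,
$$
z_\lambda(x;q)=q+\sigma_\lambda(x)/4,\qquad m_\lambda(q)=2\alpha\big(1-q-\varepsilon\,\mathbb E[\sigma_\lambda\sigma_l]/4\big).
$$
So Assumptions 1–3 and (3) hold.

Put $h(t)=t+5\alpha t^2$. By (B.1), every decision rule satisfies
$$
\mathbb E_l\phi(Y,\hat z)+\frac b{2\alpha}\mathbb P_l(Y>\hat z)=b+b\varepsilon\,\mathbb E_l[\sigma_l(X)h(1-\hat z)].
$$
The oracle rule of model $l$ has miscoverage exactly $\alpha$, and $h'\ge1$ on $[0,1]$. Hence $v^*\le b/2-b\varepsilon/4$. A robust procedure therefore has
$$
\mathrm{Exc}\ge b\varepsilon\big\{\tfrac14+\mathbb E_l[\sigma_l(X)h(1-\hat z)]\big\}\quad\text{under }P_l.
$$
Since $0\le h\le9/4$ and $\mathbb E\sigma_l=0$, we may apply Lemma B.1 to $\hat f=\frac89h(1-\hat z)-1$. The average excess risk over $l$ is at least
$$
b\varepsilon\Big(\frac14-\frac9{80}\Big)\ge c\min(\tau,\alpha^{-1/2})\sqrt{\frac{\log(eM)}n}.
$$

**Step 2: the second term when $M=1$.** We use a three-point argument in the spirit of Brown and Low (1996). Take Problem I with $\nu=1$, no covariate, $S(y)=y$ and $Y\sim\Pi_\theta$ for $\theta\in[0,1/8]$. The assumptions and (3) hold, and the oracle decision is $q_\theta$.

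Let $W=(\hat z-\frac12)_+$. By (B.1), robustness implies $\mathbb E_\theta\hat z\ge q_\theta$. The function $z+5\alpha\theta(1-z)^2$ is convex and increasing on $[0,1]$, so Jensen's inequality gives
$$
q_\theta-\tfrac12\ \le\ \mathbb E_\theta W\ \le\ q_\theta-\tfrac12+\mathrm{Exc}_\theta/b. \tag{B.2}
$$

Let $\varepsilon=(4\alpha n)^{-1/2}$, and let $\pi_\theta$ be the density of $\Pi_\theta$. The function $\pi_\varepsilon^2/\pi_0$ has integral between $1$ and $1+1/n$. After normalization it equals $\pi_{\theta'}$, where $1\le1+\theta'\le(1+\varepsilon)^2\le1+3\varepsilon$. Applying the Cauchy–Schwarz inequality to the $n$-fold products gives
$$
(\mathbb E_\varepsilon W)^2\le(1+1/n)^n\,\mathbb E_0W\ \mathbb E_{\theta'}W .
$$
Write $\sup_\theta\mathrm{Exc}_\theta=ab\varepsilon$. Substituting (B.2) gives $a\ge0$ and $1/9\le e\,a(a+3/2)$, so $a>1/50$. Finally, $b\varepsilon=\min(\tau,\alpha^{-1/2})/(10\sqrt n)$.

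**Step 3: the first term.** Let $M\ge2$ and $d=\lfloor M/2\rfloor$. Use Problem II with $g_\lambda(x,q)=\sigma_\lambda(x)$, so that (3) holds with $L=0$.

Under $P_l$, let $X$ be uniform, let $\mathbb E[t\mid X]=\varepsilon\sigma_l(X)$, and let $u\sim\Pi_0$ be independent of $(X,t)$. Take $\varepsilon^2=\min(1,\beta_d/n)$, and let $P_0$ correspond to $\varepsilon=0$. The divergence for one observation is $\varepsilon^2$, so Lemma B.1 applies.

Here $v^*=-\varepsilon/2$, and any rule has risk $-\frac\varepsilon2\mathbb E_l[\sigma_l(X)\hat z]$. The average excess risk is thus at least $9\varepsilon/20\ge c\min\{1,\sqrt{(\log M)/n}\}$.

**Step 4: the third term.** If $\tau<10^4$ or $\tau\le(eM)^{1/\alpha}$, then $\log(1+\tau^2)\le C\min(\tau^2,1/\alpha)\log(eM)$, and Steps 1 and 2 suffice. Otherwise put
$$
d=\lfloor\sqrt\tau/100\rfloor,\qquad\Delta=\frac1{200d\sqrt{\alpha n}},\qquad\varepsilon^2=\min\Big(1,\frac{\beta_d}{2n}\Big).
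$$
List the indices $\pm1,\dots,\pm d$ as $l_1,\dots,l_{2d}$. Use Problem II with one model. Its path takes the values $g(x,\frac12+i\Delta)=\sigma_{l_i}(x)$, is linear between these points, and is constant outside them.

Define $P_{l_i}$ as in Step 3, except that $u\sim\Pi_{\theta_i}$ with $q_{\theta_i}=\frac12+i\Delta$. Keep the same $P_0$. Then $0\le\theta_i\le6d\Delta$, so $4\alpha n\theta_i^2\le0.0036\le\beta_d/2$. It follows that
$$
1+\chi^2(P_{l_i}^n\|P_0^n)\le\exp(n\varepsilon^2+4\alpha n\theta_i^2)\le1+d/100 .
$$
Under $P_l$ the oracle decision is $\sigma_l(X)$, so $v^*=-\varepsilon/2$. Lemma B.1 gives an average excess risk of at least
$$
9\varepsilon/20\ge c\min\big\{1,\sqrt{\log(1+\tau^2)/n}\big\}.
$$

It remains to check the Lipschitz constant. The risk is $(\varepsilon/\Delta)$-Lipschitz in $q\in[0,1]$, and
$$
\frac{\varepsilon/\Delta}{2\sqrt\alpha}=100d\,\varepsilon\sqrt n\le100d\sqrt{d/200}\le\tau .
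$$
So Assumption 3 holds. The loss itself is $(1/\Delta)$-Lipschitz in $q$, and $1/(2\Delta\sqrt\alpha)=100d\sqrt n\le\sqrt{\tau n}$. Hence (3) also holds when $\tau\ge n$. The instances of Steps 1–3 always satisfy (3), which proves the last statement of the theorem. ∎

### B.3 Proof of Proposition 3.1

(a) With one model, all three algorithms use the ordinary conformal threshold $\hat q$. This is the $k$-th largest score, with $k=\lfloor\alpha(n+1)\rfloor$.

Take Problem II with $t\equiv1$, $u\sim\Pi_0$, $L=2\tau\sqrt\alpha$ and $g(q)=-\min(1,2L|q-\frac12|)$. Then $R(q)=\min(\frac12,L|q-\frac12|)$ on $[0,1]$, and $v^*=0$. For $q\in[-1,0)$, the decision and its risk are both $0$.

The variable $m(\hat q)$ has the $\mathrm{Beta}(k,n+1-k)$ law. By Stirling's formula, its density is at most $Cn/\sqrt k$. So $|m(\hat q)-\alpha|\ge c\sqrt{\alpha/n}$ with probability at least $3/4$. By Markov's inequality, $m(\hat q)\le2\alpha$ with probability at least $1/2$.

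Both events hold with probability at least $1/4$. On their intersection, $\hat q\in[0,1]$ and $L|\hat q-\frac12|=L|m(\hat q)-\alpha|/(2\alpha)\ge c\tau/\sqrt n$. This proves (a).

(b) For each hypothesized label $y$, F-CROMS adds $y$ to the sample and thresholds each model at the $(1-\alpha)$-quantile of its $n+1$ scores. It selects the model with the least total decision loss, and keeps $y$ if that model's set contains it.

Take no covariate, $\mathcal Y=[0,1]\cup\{y_1,y_2\}$, $\mathcal Z=\{1,2,3\}$ and $Y\sim\mathrm{Unif}[0,1]$. Let $\phi(\cdot,3)\equiv1/2$. For $\lambda\in\{1,2\}$, let $\phi(y,\lambda)=\mathbf 1\{y=y_{3-\lambda}\}$ and
$$
S_\lambda(u)=u\ \ (u\in[0,1]),\qquad S_\lambda(y_\lambda)=0,\qquad S_\lambda(y_{3-\lambda})=2 .
$$
For every $q\in[0,1]$, model $\lambda$ has the set $[0,q]\cup\{y_\lambda\}$ and the decision $\lambda$. Thus $L=0$ and $v^*=0$.

Hypothesize $y=y_\lambda$. Since $n\ge1/\alpha$, both augmented quantiles lie in $[0,1]$. Model $\lambda$ has total loss $0$ and the other model has total loss $1$. So model $\lambda$ is selected and $y_\lambda$ is kept. The final set contains both $y_1$ and $y_2$. Its unique CRO decision is $3$, whose risk is $1/2$. ∎
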